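# A converse to local optimality in discrete convexity and its use in a fleet mix problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Classes of functions on $Z^n$ closed under sums, positive multiples and translations are considered. They are required to make local minima global, for one finite neighbourhood, on every rectangle and under every linear perturbation. All functions of such a class are proved to be convex extensible on the cosets of one sublattice $NZ^n$. The requirement survives every integer linear change of variables, with a neighbourhood depending on the change, if and only if the class satisfies an exchange inequality on finitely many rational cones. This inequality is a relaxed form of the regularity condition of Cambini and Riccardi. For convex extensible functions, the neighbourhood needed by an arbitrary sum is determined up to a factor depending on $n$. The results are applied to a fleet mix problem with several types of units.

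**Keywords** Discrete convexity, local optimality, test sets, cone superadditivity, fleet mix.
**AMS - 2020 Math. Subj. Class.** 90C10, 52A41, 90C15.
**JEL Class. Syst.** C61.

## 1 Introduction

Models whose variables count workers or vehicles are usually built by adding many cost terms, and are often solved by moving to better neighbouring points. A notion of convexity for such models should therefore be preserved by sums and should make local minima global.

Cambini and Riccardi [1] examined both requirements. Their functions, which are convex along the directions in $\{-1,0,1\}^n$, meet the first but not the second. They proposed a regularity condition, called (R1), which restores global optimality on one cone and on its opposite. Several other sufficient conditions are known. To our knowledge, none has been shown to follow from the two requirements themselves.

This paper has two aims. The first is to prove such a converse. Say that a function has *radius* $r$ if points that are optimal within distance $r$ are globally optimal, on every rectangle and after adding any linear function. Call a class *additive* if it is closed under sums, positive multiples and translations. We prove the following.

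- The functions of an additive class with a common finite radius are convex extensible on the cosets of one sublattice $NZ^n$ (Theorem 3.2). No convexity is assumed.
- An additive class keeps a finite radius under each integer linear change of variables if and only if it satisfies a relaxed form of (R1) on finitely many cones covering the space (Theorem 3.3). Any two such classes can be merged, and integer variables can be minimized out.
- For convex extensible functions, a finite radius is equivalent to the unrelaxed condition, known as cone superadditivity. In fixed dimension $n\ge 2$, any sum of such functions of radius $r$ has radius $O(r^{(n-1)^2})$, and this order is exact (Theorem 3.1).

Unlike those of [1], the cones may have generators of norm greater than one. The period $N$ depends on the class, and no explicit bound for it is obtained.

The second aim is to apply these results to a fleet mix problem with several types of internal and external units and nonseparable daily costs.

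## 2 Discrete convex functions and cones

In this section we recall the known sufficient conditions and introduce the weaker one that will turn out to be necessary.

### 2.1 A brief overview

Functions map $Z^n$ to $\Re\cup\{+\infty\}$, and $\operatorname{dom}f$ is the set where $f$ is finite. The norm $\|\cdot\|$ is the infinity norm. A *rectangle* is a set $\{x\in Z^n: a\le x\le b\}$ with $a,b\in Z^n$, and $ret(x,y)$ is the smallest rectangle containing $x$ and $y$.

A *lottery* $\mu$ is a probability measure with finite support in $Z^n$, and $f(\mu)$ is the expected value of $f$. A function is *convex extensible on* $S\subseteq Z^n$ if $f(x)\le f(\mu)$ for every lottery $\mu$ on $S$ with mean $x\in S$. The set is omitted when $S=Z^n$.

**Definition 2.1** Let $r\ge1$ be an integer. A function $f$ has *radius* $r$ if, for every rectangle $X$ and every $p\in\Re^n$, each $x\in X\cap\operatorname{dom}f$ that minimizes $f(z)+p\cdot z$ over $\{z\in X:\|z-x\|\le r\}$ also minimizes it over $X$.

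A family has *finite radius* if one $r$ serves for all its members. It is an *additive class* if it is closed under sums, positive multiples and translations $f\mapsto f(\cdot+b)$, $b\in Z^n$.

The integrally convex functions of Favati and Tardella have radius 1, but are not closed under sums [4, 13]. Conditions that are preserved by sums are typically built from the inequality

$$f(x)+f(x+w+w')\ge f(x+w)+f(x+w').\tag{2.1}$$

For $w=w'$ of norm one, this is the discrete convexity of [1]. For distinct $w,w'$ in a set of $n$ independent vectors of norm one, it is condition (R1).

**Definition 2.2** A *conic cover* is a finite family $\mathcal W$ of finite sets $W\subset Z^n\setminus\{0\}$, each contained in an orthant, such that the cones $cone(W)$ cover $\Re^n$. A family of functions is *cone superadditive* if, for one conic cover, all its members satisfy (2.1) for all $x$ and all integer vectors $w,w'$ in a common cone.

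Optimality criteria based on conditions of this type are due to Murota, Saito and Weismantel [12] and to Lee, Onn and Weismantel [9]. Kobayashi, Murota and Weismantel [7], from whom the name is taken, proved cone superadditivity for L-convex and M-convex functions. The parallelogram inequalities of [11, 14] are of the same kind.

Convexity on cosets has been established for value functions of integer programs. For linear costs it follows from the work of Eisenbrand and Rothvoss [3], and for separable convex costs it is due to Ligthart [10]. These results start from a constraint matrix, whereas Theorem 3.2 starts only from Definition 2.1.

### 2.2 A relaxed regularity condition

A cone superadditive function is convex along every lattice line, and this property is lost when integer variables are minimized out. We therefore ask for an exchange only between points that are far enough apart.

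**Definition 2.3** A family $\mathcal K$ is *eventually cone superadditive* if there are a conic cover $\mathcal W$ and an integer $k\ge1$ such that

$$f(x)+f(y)\ge f(x+w)+f(y-w)\tag{2.2}$$

whenever $f\in\mathcal K$, $w\in W\in\mathcal W$, $x,y\in Z^n$ and $y-x\in kw+cone(W)$.

Cone superadditive families satisfy this with $k=1$, in which case (2.2) has the form of the inequality in [1, Theorem 3.2]. For fixed $\mathcal W$ and $k$, the functions satisfying (2.2) form an additive class containing the linear functions.

**Theorem 2.1** *A function satisfying (2.2) has radius $nk\Delta$, where $\Delta$ is the largest norm of a vector of the cover.*

*Proof* The linear perturbation may be absorbed in $f$. Let $x$ be optimal within distance $nk\Delta$ in a rectangle $X$. Suppose that $X$ contains a better point $y$, and choose one with $\|y-x\|_1$ minimal.

Write $y-x$ as a nonnegative combination of at most $n$ vectors of some $W$. Some $w$ has coefficient at least $k$. Both $x+w$ and $y-w$ lie in $ret(x,y)$, and $f(x+w)\ge f(x)$. Then (2.2) gives $f(y-w)\le f(y)$, against the choice of $y$. □

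The condition is preserved by the usual modelling operations. The argument for part (iii) below is related to those used for two-stage integer programs in [5, 6].

**Theorem 2.2** *Let $\mathcal K$ and $\mathcal K'$ be eventually cone superadditive families on $Z^n$. Then so are:*

*(i) the family of functions $z\mapsto f(Az+b)$, with $f\in\mathcal K$ and $b\in Z^n$, for a fixed integer matrix $A$;*

*(ii) the additive class generated by $\mathcal K\cup\mathcal K'$;*

*(iii) the family of those functions $g(x)=\inf_z f(x,z)$, $f\in\mathcal K$, that never equal $-\infty$, where $z$ is a fixed group of the integer variables.*

*Proof* Increasing $k$ weakens (2.2), so we assume $k\ge2$. If $u$ is a nonnegative integer combination of $W$ and $y-x\in ku+cone(W)$, then

$$f(x)+f(y)\ge f(x+u)+f(y-u).\tag{2.3}$$

To see this, move $x$ and $y$ towards each other by one vector of $W$ at a time. If $w$ has multiplicity $m\ge1$ in $u$, its coefficient in the current difference is at least $km-2(m-1)\ge k$ before each of its moves. No coefficient becomes negative.

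Now let finitely many rational polyhedral cones be given. Cut the space by the coordinate hyperplanes and by the hyperplanes of the inequalities defining these cones. For each resulting closed region $\tau$, let $U$ consist of one integer vector on each extreme ray. The sets $U$ form a conic cover. Each defining linear form has constant sign on $\tau$. Hence, for each given cone $C$, each $u\in U$ and each $k'>0$,

$$d\in(k'u+\tau)\cap C\quad\Longrightarrow\quad u\in C\ \text{ and }\ d-k'u\in C.\tag{2.4}$$

We take the vectors $u$ divisible enough to clear the finitely many denominators occurring below.

(i) Use the cones $\{z:Az\in cone(W)\}$. Any $d\in ku+\tau$ lies in one of them. By (2.4), $Au$ is a nonnegative integer combination of $W$ and $Ad\in kAu+cone(W)$. So (2.3) applies.

(ii) Argue in the same way, with $A$ the identity and with the cones of both covers. This gives one cover and one $k$ for $\mathcal K\cup\mathcal K'$.

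(iii) Let $\pi(x,z)=x$, and use the cones generated by $\pi(B)$ for $B\subseteq W\in\mathcal W$. Put $V=\max_W2^{|W|}$ and $k'=kV$. Let $d=y-x\in k'u+\tau$. Given $z$ and $z'$, write $(d,z'-z)=\sum_{w\in W}c_ww$ with $c\ge0$.

The polyhedron $\{c\ge0:\sum c_w\pi(w)=d\}$ has at most $V$ vertices and a nonnegative recession cone. So $c\ge c^*/V$ for some vertex $c^*$. The vectors $\pi(w)$ indexed by the support $B$ of $c^*$ are independent. By (2.4), $u=\sum_{w\in B}m_w\pi(w)$ with integers $m_w\ge0$, and $c^*\ge k'm$. Thus $c\ge km$, and (2.3) yields

$$f(x,z)+f(y,z')\ge g(x+u)+g(y-u).$$

It remains to take the infimum over $z$ and $z'$. □

## 3 Local and global optimality

We now turn to the converse, and derive convexity from the global optimality of local minima.

### 3.1 Definitions and preliminary results

**Remark 3.1** Let $f$ have radius $r$, and let a linear perturbation of $f$ have exactly two minimizers $x,y$ on a rectangle, with finite value. Then $\|x-y\|\le r$. Indeed, a small further perturbation makes $y$ the best point and $x$ the second best.

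**Definition 3.1** For a lottery $\mu$ with mean $\xi$, let $\mathcal N(\mu)$ be the set of lotteries with mean $\xi$ whose support lies in the smallest rectangle containing that of $\mu$, at distance less than $r$ from $\xi$.

A function $g$ is *$r$-local* if for every $\mu$ there is $\nu\in\mathcal N(\mu)$ with $g(\nu)\le g(\mu)$. Its *envelope* is

$$\hat g(\xi)=\min\{g(\mu):\mu\text{ has mean }\xi\},\qquad \xi\in\Re^n.$$

The set $\mathcal N(\mu)$ is a polytope. It is nonempty, as one sees by rounding the coordinates of $\xi$ at random. The envelope of an $r$-local function is convex, never equals $-\infty$, and is attained by a lottery at distance less than $r$ from $\xi$.

**Lemma 3.1** *A function of radius $r$ is $r$-local.*

*Proof* Let $\mu$ have mean $\xi$, let $f(\mu)<\infty$, and let $X$ be the smallest rectangle containing the support of $\mu$. By linear programming duality, $\xi\in co(S)$, where $S$ is the set of minimizers on $X$ of some linear perturbation of $f$. Every lottery $\nu$ on $S$ with mean $\xi$ satisfies $f(\nu)\le f(\mu)$.

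Let $x,y$ be consecutive points of $S$ on an edge of $co(S)$. After a small perturbation exposing that edge, they are the only minimizers on $ret(x,y)$. Hence $\|x-y\|\le r$.

Put $m=\lceil\xi_i\rceil$. Each vertex of $co(S)\cap\{z_i\le m\}$ belongs to $S$ or lies between two such points with $x_i<m<y_i$. In the second case $y_i\le m-1+r<\xi_i+r$. So $\xi$ lies in the convex hull of $S\cap\{z_i<\xi_i+r\}$. This is again a set of minimizers on a rectangle, and the argument can be repeated for both signs of every coordinate. □

Let $E=\{e\in Z^n:\|e\|\le r\}$. The linear hyperplanes spanned by vectors of $E$ cut $\Re^n$ into closed full-dimensional cones, which we call *chambers*. Each lies in an orthant, and the opposite of a chamber is a chamber. The next lemma is the counterpart, for $r$-local functions, of the result of [7].

**Lemma 3.2** *Let $g$ be $r$-local. For all $\xi\in\Re^n$ and all $a,b$ in a common chamber $\sigma$,*

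$$\hat g(\xi)+\hat g(\xi+a+b)\ge\hat g(\xi+a)+\hat g(\xi+b).\tag{3.1}$$

*Proof* Restrict $g$ to a rectangle containing all integer points within distance $r$ of the four points in (3.1). The envelope $H$ of the restriction agrees with $\hat g$ at these points. We may assume $H\not\equiv+\infty$. Let $P(p)$ be the polytope of minimizers of $H(\zeta)-p\cdot\zeta$.

Every edge of $P(p)$ is parallel to a vector of $E$. Indeed, let $x,y$ be consecutive minimizers of $g(z)-p\cdot z$ on the edge, and let $\mu=(1-\varepsilon)\delta_x+\varepsilon\delta_y$. The lottery $\nu$ of Definition 3.1 must be carried by minimizers on this edge and in $ret(x,y)$. So $\nu=\mu$, and letting $\varepsilon\to0$ gives $\|y-x\|\le r$.

For $p,q\in\Re^n$ put $C(p,q)=cone\{e\in E:(q-p)\cdot e\ge0\}$. We claim that

$$\zeta\in P(p),\ \zeta'\in P(q)\quad\Longrightarrow\quad\zeta'-\zeta\in C(p,q).\tag{3.2}$$

The polytope $P(p+t(q-p))$ changes at finitely many values $t\in[0,1]$. Choose one of its points on each intermediate open interval. This gives a chain from $\zeta$ to $\zeta'$ in which consecutive points share a polytope. On that polytope, either the later point maximizes the form $q-p$ or the earlier one minimizes it. In a polytope, every vertex is joined to every maximizing vertex by a nondecreasing edge path, and symmetrically for minimizing vertices. So each step of the chain lies in $C(p,q)$, which proves (3.2).

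For $\lambda>0$ let $H_\lambda(\eta)=\min_\zeta\{H(\zeta)+\lambda\|\eta-\zeta\|_1\}$. These finite convex functions increase to $H$ as $\lambda\to\infty$. Let $p\in\partial H_\lambda(\eta)$ and $q\in\partial H_\lambda(\eta')$, with the minima attained at $\zeta$ and $\zeta'$. Then $\zeta\in P(p)$ and $\|p\|\le\lambda$, and $p_i=\lambda\operatorname{sign}(\eta_i-\zeta_i)$ whenever $\eta_i\ne\zeta_i$. The same holds for $q$. Hence $\zeta-\eta$ and $\eta'-\zeta'$ lie in $C(p,q)$, and by (3.2) so does $\eta'-\eta$.

Suppose that $\eta'-\eta=b$ is interior to $\sigma$. By Carathéodory's theorem, $b$ lies in a cone generated by independent vectors $e\in E$ with $(q-p)\cdot e\ge0$. Since $b$ is on no hyperplane spanned by $E$, there are $n$ of them. The facets of their cone lie in such hyperplanes, so the cone contains $\sigma$. Thus $(q-p)\cdot a\ge0$.

It follows that $H_\lambda(\xi+b+ta)-H_\lambda(\xi+ta)$ is nondecreasing in $t$. This gives (3.1) for $H_\lambda$, and by continuity for all $b\in\sigma$. Finally let $\lambda\to\infty$. □

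### 3.2 Optimality for convex extensible functions

For convex extensible functions, no closure assumption is needed.

**Theorem 3.1** *(i) A family of convex extensible functions on $Z^n$ has finite radius if and only if it is cone superadditive.*

*(ii) Every finite sum of convex extensible functions of radius $r$ has radius $n\,((n-1)!)^n\,r^{(n-1)^2}$.*

*(iii) For each $n\ge2$ there is $c_n>0$ such that, for all large $r$, some such sum has no radius smaller than $c_nr^{(n-1)^2}$.*

*Proof* A convex extensible function agrees with its envelope on $Z^n$. So (i) follows from Lemmas 3.1 and 3.2 and from Theorem 2.1.

The sum in (ii) satisfies (2.1) on every chamber. A hyperplane spanned by $E$ has an integer normal of norm at most $(n-1)!\,r^{n-1}$. An extreme ray of a chamber lies on $n-1$ independent hyperplanes of this kind. It therefore contains a nonzero integer vector of norm at most $((n-1)!)^nr^{(n-1)^2}$. Theorem 2.1 with $k=1$ proves (ii).

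For (iii), take integers $1\le a_{ji}\le s$, with $j\le n-1$ and $i\le n$. Let $f_j$ be $0$ where $\sum_ix_i/a_{ji}=0$ and $+\infty$ elsewhere. It is convex extensible. Each vector of its hyperplane is a nonnegative combination of at most $n$ vectors of the form $a_{ji}e_i-a_{jl}e_l$ lying in its own orthant, where the $e_i$ are the coordinate vectors. So the proof of Theorem 2.1 shows that $f_j$ has radius $ns$.

If the matrix $(1/a_{ji})$ has rank $n-1$, the domain of $\sum_jf_j$ is $Zv$ for a primitive vector $v$. By Remark 3.1, the sum has no radius smaller than $\|v\|$. Up to signs, $v$ is proportional to the vector with entries

$$G_i(a)=\Big(\prod_{j,l}a_{jl}\Big)\det\,(1/a_{jl})_{l\ne i}.$$

These are homogeneous polynomials of degree $(n-1)^2$, and they have no common factor. Indeed, the only irreducible factors of $G_i$ involving column $i$ are the variables $a_{ji}$, and these do not divide $G_l$ for $l\ne i$.

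Their common complex zeros thus have codimension at least two, and a generic line avoids them. Choose such a line $a=a^0+ta^1$, with $a^0,a^1$ positive integer matrices. On it the $G_i$ are coprime polynomials in $t$ of degree $(n-1)^2$. By Bézout's identity, the greatest common divisor of their values at integers $t$ is bounded. So $\|v\|$ has order $t^{(n-1)^2}$, while $s$ has order $t$. □

**Remark 3.2** By Lemma 3.1, a function of radius 1 is convex extensible. So for the neighbourhood used in [1], cone superadditivity is necessary with no further assumption. The chambers can be subdivided into cones generated by lattice bases, and (R1) then holds for each of these bases, whose vectors may have norm greater than one.

### 3.3 Optimality and convexity on cosets

We now drop convexity. Throughout this subsection, $\mathcal K$ is an additive class of radius $r$.

Write $\mu\succeq\nu$, and say that $\mu$ *dominates* $\nu$, if the two lotteries have the same mean and $f(\mu)\ge f(\nu)$ for all $f\in\mathcal K$. This relation is transitive, and is preserved by translations and by mixtures. The first step is the duality argument used for fractional polymorphisms in [2].

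**Lemma 3.3** *Every lottery $\mu$ dominates some $\nu\in\mathcal N(\mu)$.*

*Proof* Only the convex cone $\mathcal K_\mu=\{f\in\mathcal K:f(\mu)<\infty\}$ matters, and we may assume it nonempty. The lotteries of $\mathcal N(\mu)$ use finitely many points. By adding members of $\mathcal K_\mu$, we find $f_0\in\mathcal K_\mu$ that is infinite at each of these points at which some member is infinite.

All members are then finite on the polytope $\mathcal N_0=\{\nu\in\mathcal N(\mu):f_0(\nu)<\infty\}$. Apply Lemma 3.1 to $f+\varepsilon f_0$ and let $\varepsilon\to0$. This shows that $\mathcal N_0$ is nonempty and that $\min_{\nu\in\mathcal N_0}f(\nu)\le f(\mu)$ for each $f\in\mathcal K_\mu$. The minimax theorem gives one $\nu$ for all $f$. □

**Definition 3.2** A set $C\subseteq Z^n$ is *stable* if lotteries on $C$ dominate only lotteries on $C$. The smallest stable set containing $S$ is denoted by $st(S)$.

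We shall use three properties.

- **(S1)** Translates and intersections of stable sets are stable. So is $\operatorname{dom}f$ for $f\in\mathcal K$.
- **(S2)** If $C$ is stable, each $\xi\in co(C)$ is a convex combination of points of $C$ within distance $r$ of $\xi$.
- **(S3)** For every finite $S'\subseteq st(S)$, some lottery on $S$ dominates a lottery whose support contains $S'$.

The first is immediate, and the second is Lemma 3.3. For the third, let $S^*$ be the union of the supports of all lotteries dominated by lotteries on $S$. By mixing, each finite subset of $S^*$ lies in the support of one such lottery $\nu$. If $\omega$ is carried by this subset and $\omega\succeq\omega'$, then

$$\nu=\varepsilon\omega+(1-\varepsilon)\nu'\succeq\varepsilon\omega'+(1-\varepsilon)\nu'$$

for some $\varepsilon>0$ and some lottery $\nu'$. Hence $S^*$ is stable, and equals $st(S)$.

The next lemma is the main step. Within a suitable subgroup, a stable set with only small gaps has no gaps at all.

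**Lemma 3.4** *Let $B\subset Z^n\setminus\{0\}$ be finite and nonempty, with linear span $L$. There is a stable subgroup $\Lambda$, containing $q_0B$ for some integer $q_0\ge1$, with the following property. For every finite $S\subset\Lambda$ there is $R$ such that $S$ is contained in every stable set $C\subseteq\Lambda$ that comes within distance $2r$ of each $\xi\in L$ with $\|\xi\|\le R$.*

*Proof* *(Choice of $\Lambda$)* Let $\Gamma_q$ be the group generated by $qB$, and let $G_q=st(\Gamma_q)$. By (S1), $G_q+\Gamma_q\subseteq G_q$. So for $a\in G_q$ the stable set $G_q-a$ contains $\Gamma_q$, and hence contains $G_q$. Thus $G_q$ is closed under addition.

By (S3), each $a\in G_q$ lies in the support of a lottery on $G_q$ with mean in $L$. So $-a\in cone(G_q)$, and $-ja\in G_q$ for some integer $j\ge1$. Then $-a=-ja+(j-1)a\in G_q$, so that $G_q$ is a group.

By (S2), applied along segments, a stable subgroup is generated by its elements of norm at most $2r+1$. So there are finitely many stable subgroups. Choose $q_0$ with $\Lambda=G_{q_0}$ minimal, and replace $B$ by $q_0B$. Now $st(\Gamma_q)=\Lambda$ for every $q$.

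*(Choice of constants)* Fix $q$ such that, whenever $b\in B$ is in the convex hull of a set of integer points within distance $r$ of $b$, the vector $qb$ is a sum of $q$ points of that set, with repetitions allowed. There are only finitely many cases to consider. Put

$$S'=\{a\in\Lambda:\|a\|\le3r+\max_{s\in S}\|s\|\}.$$

By (S3) there is $\ell$ such that $S'\subseteq st(Q)$, where $Q=\{\sum_b j_b\,qb: j_b\in Z,\ |j_b|\le\ell\}$. Let $\rho=2r+2\ell q\sum_b(\|b\|+r)$. For $u\in\Gamma_1$ define the pattern

$$\Pi(u)=\{z\in Z^n:\|z\|\le\rho,\ u+z\in C\}.$$

There are at most $m=2^{(2\rho+1)^n}$ patterns. Fix $J>m|B|$.

*(A copy of $S'$ near any grid)* Take $u_0\in\Gamma_1$, and consider the grid of points $u_0+\sum_bj_bb$ with $1\le j_b\le J$. Assume that they all have norm at most $R$. For each $b$, at most $mJ^{|B|-1}$ tuples give the last occurrence of their pattern as $j_b$ increases. So there is a grid point $u$ such that, for every $b\in B$, we have $\Pi(u+jb)=\Pi(u)$ for some $j\ge1$.

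The set $O=\{t:u+t+\Pi(u)\subseteq C\}$ is stable by (S1). It contains $0$ and a positive multiple of each $b$, so $b\in co(O)$. By (S2), $qb$ is a sum of $q$ elements of $O$ of norm at most $\|b\|+r$.

By hypothesis, $\Pi(u)$ contains a point $z$ with $\|z\|\le2r$. Adding an element of $O$ to a point of $\Pi(u)$ gives a point of $\Pi(u)$, as long as the norm stays at most $\rho$. Hence $z+\sum_bj_b\,qb\in\Pi(u)$ whenever $0\le j_b\le2\ell$. With $u'=u+\ell q\sum_bb$, this says that $u'+z+Q\subseteq C$. By stability,

$$u'+z+S'\subseteq C.$$

Here $u'\in L$, and $\|u'-u_0\|$ is bounded independently of $C$ and $u_0$.

*(A copy near the origin)* Apply this with $u_0=\pm Tb$ for all $b\in B$. Take the integer $T$ so large that $0$ must lie in the convex hull of the resulting points $u'$. Then take $R$ large enough for all these grids.

The set $\{c:c+S'\subseteq C\}$ is stable, and its convex hull contains a point of norm at most $2r$. By (S2), the set contains a point $c$ with $\|c\|\le3r$. Since $0\in S'$, we have $c\in C\subseteq\Lambda$. Therefore $S\subseteq c+S'\subseteq C$. □

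Let $f_\Lambda$ equal $f$ on $\Lambda$ and $+\infty$ elsewhere. For $f\in\mathcal K$ this function is $r$-local, by Lemma 3.3 and the stability of $\Lambda$. We next bound its distance from its envelope.

**Lemma 3.5** *Let $\Lambda$ be as in Lemma 3.4. There are a finite set $S\subset\Lambda$ containing $0$, lotteries $\mu_0\succeq\nu_0$ on $S$, and $\kappa>0$, such that every $f\in\mathcal K$ that is finite on $S$ satisfies*

$$f(0)-\hat f_\Lambda(0)\le\kappa\,[f(\mu_0)-f(\nu_0)].\tag{3.3}$$

*Proof* Let $h:\Lambda\to\Re$ satisfy $h(\mu)=h(\nu)$ for all lotteries $\mu\succeq\nu$ on $\Lambda$. We show that $h$ is affine.

By Lemma 3.3, both $h$ and $-h$, extended by $+\infty$, are $r$-local. Their envelopes are finite on the span of $\Lambda$. On this span the convex function $\hat h$ is bounded above by the concave function $-\widehat{(-h)}$, so it is affine. The function $h-\hat h$ is nonnegative on $\Lambda$, and has equal values on $\mu$ and $\nu$ whenever $\mu\succeq\nu$. Its zero set is therefore stable. This set comes within distance $r$ of every point of $L$, since the envelope is attained. By Lemma 3.4 it is all of $\Lambda$.

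By linear duality, the differences $\mu-\nu$ with $\mu\succeq\nu$ on $\Lambda$ therefore span all finitely supported signed measures on $\Lambda$ with zero mass and zero first moment.

Consider the polytope of lotteries on $\Lambda$ with mean $0$ and support within distance $r$ of $0$. There are pairs $\mu_j\succeq\nu_j$, $j=1,\dots,s$, and a number $\alpha>0$, such that each vertex $\omega$ satisfies

$$\delta_0-\omega=\sum_j\alpha_j(\mu_j-\nu_j)\quad\text{for some }|\alpha_j|\le\alpha.$$

Let $S$ contain $0$ and all the supports involved. Let $\mu_0$ and $\nu_0$ be the averages of the $\mu_j$ and of the $\nu_j$. All the numbers $f(\mu_j)-f(\nu_j)$ are nonnegative, and $\hat f_\Lambda(0)=f(\omega)$ for some vertex $\omega$. So (3.3) holds with $\kappa=s\alpha$. □

**Theorem 3.2** *Let $\mathcal K$ be an additive class of finite radius on $Z^n$. There is an integer $N\ge1$ such that every $f\in\mathcal K$ is convex extensible on every coset of $NZ^n$.*

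*Proof* By Gordan's lemma there is a finite set $\mathcal H\subset Z^n\setminus\{0\}$ such that each integer point of a chamber is a sum of vectors of $\mathcal H$ in that chamber. For each nonempty $B\subseteq\mathcal H$, take $\Lambda$ and $q_0$ from Lemma 3.4. Then take $S,\mu_0,\nu_0,\kappa$ from Lemma 3.5, and the number $R$ that Lemma 3.4 assigns to $S$.

Let $M$ be a common multiple of the numbers $q_0$, large enough for the finitely many requirements below.

*(Midpoint inequality)* We claim that

$$f(x+Mv)+f(x-Mv)\ge2f(x)\qquad\forall f\in\mathcal K,\ \forall x,v\in Z^n.\tag{3.4}$$

We may assume that $x=0$, $v\ne0$ and $f(\pm Mv)<\infty$. Write $v=\sum_{b\in B}c_bb$, with integers $c_b\ge1$ and with $B\subseteq\mathcal H$ in one chamber. Put $F=\hat f_\Lambda$. Since $\pm Mv\in\Lambda$, we have $F(\pm Mv)\le f(\pm Mv)$, so $F(0)$ is finite. Define

$$D(a)=\tfrac12[F(a)+F(-a)]-F(0)\ge0.$$

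It suffices to show that $D(Mv)\ge f(0)-F(0)$.

Fix $T$, depending only on $B$, such that $co\{\pm Tb:b\in B\}$ contains all points of $L$ of norm at most $R$. For $M\ge T$, Lemma 3.2 and the convexity of $F$ give

$$D(Mv)\ge\sum_{b\in B}D(Mc_bb)\ge\frac MT\sum_{b\in B}D(Tb).\tag{3.5}$$

In particular, $F$ is finite at each point $\pm Tb$. It is attained there by a lottery on $\Lambda$ within distance $r$. Let $\mu$ be the average of these $2|B|$ lotteries. It has mean $0$, and

$$f(\mu)-F(0)\le\sum_{b\in B}D(Tb).\tag{3.6}$$

From each of these lotteries choose a point of probability at least $(2r+1)^{-n}$, and let $S_0$ be the set of chosen points. By (S2), $st(S_0)$ comes within distance $2r$ of every point of $co\{\pm Tb\}$. By Lemma 3.4, it contains $S$. By (S3), some lottery $\mu'$ on $S_0$ dominates a lottery whose support contains $S$.

Only finitely many sets $S_0$ can occur, and $\mu\ge\varepsilon\mu'$ pointwise with $\varepsilon=(2r+1)^{-n}/(2|B|)$. Hence $\mu$ dominates a lottery $\omega$ on $\Lambda$ that gives probability at least $c$ to each point of $S$. Here $c>0$ may be chosen for the given $B$ independently of $f$, $v$ and $M$.

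It follows that $f$ is finite on $S$, and that $\omega-c(\mu_0-\nu_0)$ is a lottery on $\Lambda$ with mean $0$. By (3.3),

$$F(0)\le f(\omega)-c\,[f(\mu_0)-f(\nu_0)]\le f(\mu)-\frac c\kappa\,[f(0)-F(0)].$$

Together with (3.5) and (3.6), this gives $D(Mv)\ge\frac{Mc}{T\kappa}[f(0)-F(0)]$. So (3.4) holds once $M\ge T\kappa/c$.

*(The domain has no holes)* Let $\sum_j\lambda_ja_j=0$, with $\lambda_j>0$, $a_j\in Z^n\setminus\{0\}$ and $f(Ma_j)<\infty$. We claim that $f(0)<\infty$.

Decompose each $a_j$ in its chamber as above, and let $B$ be the set of all vectors used. The corresponding function $F$ is finite at each $Ma_j$, and so at $0$. By Lemma 3.2 it is finite at $Mb$ for every $b\in B$.

The origin is a combination of all the vectors of $B$ with positive coefficients. So for large $M$, the set $co(MB)$ contains all points of $L$ of norm at most $R$. The stable set $\Lambda\cap\operatorname{dom}f$ comes within distance $r$ of these points. By Lemma 3.4 it contains $0$.

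*(Convex extensibility)* This last step follows Koutecký, Lassota and Ligthart [8]. Put $g(z)=f(x_0+Mz)$. By the previous steps and translation, $g$ is midpoint convex and is finite at every integer point of $co(\operatorname{dom}g)$.

We show that $g(x)\le g(\mu)$ for each lottery $\mu$ on $2nZ^n$ with integer mean $x$ and finite value. Passing to a basic optimal lottery, we may assume that its support $z_0,\dots,z_d$ is affinely independent. Subtract an affine function so that $g(z_j)=0$ for all $j$.

Suppose that the maximum of $g$ over the integer points of this simplex is positive. Let $y=\sum\lambda_jz_j$ be an extreme point of the convex hull of the maximizers.

- If some $\lambda_j\ge1/2$, then $y$ is the midpoint of $z_j$ and $2y-z_j$.
- Otherwise two coefficients $\lambda_i,\lambda_j$ are at least $1/(2n)$, and $y$ is the midpoint of the points $y\pm(z_i-z_j)/(2n)$.

In both cases these are distinct integer points of the simplex. By midpoint convexity they are maximizers, which is a contradiction. The theorem follows with $N=2nM$. □

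A period is unavoidable. The functions with period $N$ in each variable form an additive class, and it has finite radius by Theorem 2.1.

### 3.4 Optimality under changes of variables

Costs are often functions of integer linear combinations of the variables. In [1], for example, $x$ technicians answer $\beta_x x$ calls. The additive classes whose optimality criterion survives such substitutions can be described exactly.

**Theorem 3.3** *For an additive class $\mathcal K$ on $Z^n$, the following are equivalent:*

*(a) for every integer matrix $A$ with $n$ rows, the family $\{z\mapsto f(Az):f\in\mathcal K\}$ has finite radius;*

*(b) this holds for the identity matrix and for all integer matrices with two columns;*

*(c) $\mathcal K$ is eventually cone superadditive.*

*Proof* Theorems 2.1 and 2.2 show that (c) implies (a), and (a) contains (b). Assume (b). Let $r$ be a radius of $\mathcal K$, and take $N$ from Theorem 3.2.

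Let $u$ range over $N$ times the primitive vectors on the extreme rays of the chambers, and let $t$ range over $E$. Choose an integer $k$ larger than the radii given by (b) for the finitely many matrices $(u,t)$. We first show that

$$f(x)+f(x+t+ku)\ge f(x+u)+f(x+t+(k-1)u).\tag{3.7}$$

The functions $\phi(j)=f(x+ju)$ and $\psi(j)=f(x+t+ju)$ are convex extensible on $Z$. If (3.7) fails, then $\phi(0)$ and $\psi(k)$ are finite, and there is a real $p$ with

$$\psi(k)-\psi(k-1)<p<\phi(1)-\phi(0).$$

On $\{0,\dots,k\}$, the only minimizer of $\phi(j)-pj$ is $0$, and the only minimizer of $\psi(j)-pj$ is $k$. So for a suitable $p'$, the function $f(x+z_1u+z_2t)-pz_1+p'z_2$ has exactly the two minimizers $(0,0)$ and $(k,1)$ on $\{0,\dots,k\}\times\{0,1\}$. This contradicts Remark 3.1, and proves (3.7).

Now let $u$ lie on an extreme ray of a chamber $\sigma$. Let $x,y\in\operatorname{dom}f$ satisfy $y-x\in2ku+\sigma$. By Lemma 3.2, $\hat f(x+ku)$ and $\hat f(y-ku)$ are finite.

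The first value is attained by a lottery on points $x+ku+t$ with $t\in E$. Average (3.7) over this lottery, and do the same at $y$ with $-u$. This yields

$$f(x)+\hat f(x+ku)\ge f(x+u)+\hat f(x+(k-1)u),$$
$$f(y)+\hat f(y-ku)\ge f(y-u)+\hat f(y-(k-1)u).$$

Lemma 3.2, with $a=u$ and $b=y-x-(2k-1)u$, gives

$$\hat f(x+(k-1)u)+\hat f(y-(k-1)u)\ge\hat f(x+ku)+\hat f(y-ku).$$

All terms are finite. Adding the three inequalities, we obtain $f(x)+f(y)\ge f(x+u)+f(y-u)$. This is (2.2), with $2k$ in place of $k$. □

**Corollary 3.1** *Let $\mathcal K$ and $\mathcal K'$ be additive classes on $Z^n$ satisfying (a). Then the additive class generated by $\mathcal K\cup\mathcal K'$ satisfies (a). So does the additive class generated by the partial minimizations in Theorem 2.2(iii). Moreover, for some $N$ the functions $z\mapsto f(x+Nz)$, with $f\in\mathcal K$ and $x\in Z^n$, form a cone superadditive family.*

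*Proof* The first two statements follow from Theorems 3.3 and 2.2. The functions in the last statement are convex extensible by Theorem 3.2 and have finite radius by (a). So Theorem 3.1 applies. □

The next example shows the role of the hypotheses.

**Example 3.1** Let $h:Z\to\Re$ be convex, and let $f\ge h$, with equality on one parity class. Then $f$ has radius 2. Indeed, after absorbing the linear term, suppose that $f(y)<f(x)$ and $|y-x|\ge3$. Then $h<f(x)$ at all points strictly between $x$ and $y$, and $f=h$ at one of the two that are nearest to $x$.

(i) Let $f$ vanish on the even integers, and be bounded, positive and injective on the odd ones. Its translates and positive multiples have radius 2. However, $f$ is not convex extensible on $1+NZ$ for any $N$. So closure under sums cannot be dropped from Theorem 3.2.

(ii) Consider the functions equal to $a2^{-x}$ for even $x$ and to $b2^{-x}$ for odd $x$, with $a,b\ge0$. They form an additive class of radius 2. For $a=0$ and $b=1$, inequality (2.2) fails whenever $x$ is even, $y$ is odd and $0<w<y-x$. So the identity matrix alone does not suffice in Theorem 3.3(b).

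## 4 Convexity in a fleet mix problem with several types of units

In [1], a firm chooses one number of internal technicians and hires external ones day by day. After the daily decisions are minimized out, the cost is a convex function of one variable. In this section we show which parts of that conclusion persist in a general model.

### 4.1 The model

Let $x\in Z^n$ count the internal units of each type. Let $z_i\in Z^m$ collect the external units and the unfulfilled calls on day $i=1,\dots,I$. Integer matrices $A$ and $A'$ give their contributions to each kind of service, and $M_i$ is the demand vector on day $i$. The problem is

$$P:\ \begin{cases}\min\ p\cdot x+\sum_{i=1}^Ig_i(x,z_i)\\ Ax+A'z_i\ge M_i,\quad x\in X,\quad z_i\in X_i,\quad i=1,\dots,I,\end{cases}$$

where $X$ and the $X_i$ are rectangles. Let $\varphi(x)$ be the optimal value for fixed $x$, with $\varphi(x)=+\infty$ if there is no feasible choice.

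### 4.2 Discrete convexity of the objective function $\varphi(x)$

**Theorem 4.1** *Fix $A$, $A'$ and $r$. There are integers $\rho$ and $N$ with the following property. Whenever the daily costs $g_i$ are convex extensible and have radius $r$, the function $\varphi$ has radius $\rho$ and is convex extensible on every coset of $NZ^n$. Neither integer depends on the number of days, the demands, the rectangles or the particular costs.*

*Proof* By Theorem 3.1, the admissible daily costs form a cone superadditive family. The indicator functions of intervals of $Z$ form another, and each constraint is such a function of a fixed integer linear form.

By parts (i), (ii) and (iii) of Theorem 2.2, all possible daily value functions satisfy (2.2) for one pair $(\mathcal W,k)$, depending only on $A$, $A'$ and $r$. So $\varphi$ belongs to the additive class of all functions satisfying (2.2) for this pair. Theorems 2.1 and 3.2, applied to that class, give $\rho$ and $N$. □

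**Remark 4.1** For linear costs, a bound on the improving steps that is independent of $I$ is due to Hemmecke and Schultz [5]. Convexity on cosets was known for linear and for separable convex costs [3, 10]. Theorem 4.1 allows nonseparable costs, and with $r=1$ it covers all integrally convex ones. For the model of [1], the authors' result gives $\rho=N=1$.

The radius $\rho$ provides an exact stopping criterion for the following procedure.

**Algorithm Structure**

1) Choose $x\in X$ with $\varphi(x)<\infty$.

2) While some $y$ with $\|y-x\|\le\rho$ has $\varphi(y)<\varphi(x)$, set $x:=y$.

3) Return $x$ together with optimal daily decisions for it. They solve $P$.

## References

[1] R. Cambini, R. Riccardi, An approach to discrete convexity and its use in an optimal fleet mix problem, Report n. 273, Dipartimento di Statistica e Matematica Applicata all'Economia, Università di Pisa, (2005).

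[2] D. Cohen, M. Cooper, P. Jeavons, An algebraic characterisation of complexity for valued constraints, *Lecture Notes in Computer Science*, **4204**, (2006).

[3] F. Eisenbrand, T. Rothvoss, A parameterized linear formulation of the integer hull, arXiv:2501.02347, (2025).

[4] P. Favati, F. Tardella, Convexity in nonlinear integer programming, *Ricerca Operativa*, **53**, (1990).

[5] R. Hemmecke, R. Schultz, Decomposition of test sets in stochastic integer programming, *Mathematical Programming*, **94**, (2003).

[6] K.-M. Klein, About the complexity of two-stage stochastic IPs, *Mathematical Programming*, **192**, (2022).

[7] Y. Kobayashi, K. Murota, R. Weismantel, Cone superadditivity of discrete convex functions, *Mathematical Programming*, **135**, (2012).

[8] M. Koutecký, A. Lassota, K. Ligthart, 4-block integer programming is in FPT, arXiv:2609.26746, (2026).

[9] J. Lee, S. Onn, R. Weismantel, On test sets for nonlinear integer maximization, *Operations Research Letters*, **36**, (2008).

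[10] K. Ligthart, Value functions of separable convex integer programs are periodically convex, arXiv:2606.30330, (2026).

[11] S. Moriguchi, K. Murota, A. Tamura, F. Tardella, Discrete midpoint convexity, *Mathematics of Operations Research*, **45**, (2020).

[12] K. Murota, H. Saito, R. Weismantel, Optimality criterion for a class of nonlinear integer programs, *Operations Research Letters*, **32**, (2004).

[13] K. Murota, A. Tamura, Recent progress on integrally convex functions, *Japan Journal of Industrial and Applied Mathematics*, **40**, (2023).

[14] A. Tamura, K. Tsurumi, Directed discrete midpoint convexity, arXiv:2001.11676, (2020).
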